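\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\STI}{\mathsf{SumToInfinity}}
\newcommand{\bpi}[1]{\boldsymbol{\Pi}^{0}_{#1}}
\newcommand{\bsigma}[1]{\boldsymbol{\Sigma}^{0}_{#1}}
\newcommand{\wt}{\operatorname{wt}}

\title{A short proof that $\STI$ is positional and $\bpi{3}$-complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider two-player, turn-based games on graphs with integer weights, in which
the first player wants the partial sums of the weights to tend to $+\infty$.
Casares, Ohlmann, and Vandenhove proved that this objective is $\bpi{3}$-complete
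and that positional strategies suffice for the first player, over game graphs of
any cardinality. This note gives a short, self-contained proof of their theorem.
We order the histories of arbitrary winning strategies by comparing their sets of
prefixes, and use this order to select, at each vertex, one history whose next
move is then played at every visit. The proof needs neither universal graphs nor
ordinal ranks.
\end{abstract}

\section{Context and contribution}\label{sec:intro}

A \emph{game graph} is a directed graph, of any cardinality, whose edges carry
weights in $\Z$ and whose vertices are divided between two players, Eve and Adam.
Each vertex is required to have an outgoing edge, and may have infinitely many.
Starting from some vertex, the players build an infinite path, called a
\emph{play}: at each step, the owner of the current vertex picks the next edge.
Eve wins if the sequence of weights lies in a given set, her \emph{objective}.

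A \emph{strategy} for Eve assigns an outgoing edge to each finite path that ends
in one of her vertices. It \emph{wins from} a vertex $v$ if Eve wins all plays
from $v$ that are consistent with it, and it is \emph{positional} if the edge
depends only on the last vertex of the path. Eve's \emph{winning region} is the
set of vertices from which some strategy wins. We call an objective
\emph{positional} if, in each game graph, a single positional strategy of Eve wins
from her entire winning region.

Casares, Ohlmann, and Vandenhove~\cite{COV} gave the first example of a positional
objective outside the Borel class $\bsigma{3}$, namely
\[
  \STI=\Big\{w_0w_1\ldots\in\Z^\omega \;\Big|\;
  \lim_{k\to\infty}\sum_{i<k}w_i=+\infty\Big\}.
\]
For each infinite cardinal, they construct a graph on finite tuples of ordinals,
and check that it is well-ordered, is monotone, and satisfies the objective. They
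then map a subtree of every sufficiently small tree satisfying the objective into
this graph, by computing the ordinal ranks of a family of auxiliary forests.
Positionality follows from two results of Ohlmann on universal
graphs~\cite[Theorem~3.2 and Lemma~4.5]{Ohl}. More recently,
Sun~\cite[Appendix~A]{Sun} gave an independent proof for countable disjunctions of
such objectives. That proof also goes through maps into well-ordered monotone
graphs, and we do not treat this generalisation here.

Our contribution is a direct proof of the original theorem.

\begin{theorem}[Casares, Ohlmann, and Vandenhove~\cite{COV}]\label{thm:main}
$\STI$ is $\bpi{3}$-complete, and it is positional over game graphs of arbitrary
cardinality.
\end{theorem}

The usual ranks measure what can still happen after a history. We compare
histories by their past instead: of two histories, the smaller is, roughly, the one
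whose sum has been lower since they parted. This order has a one-line definition,
and it is a well-order on every set of histories whose weights are bounded above
(Lemma~\ref{lem:order}). A single selection rule then gives a strategy that wins
from the whole winning region at once, with no transfinite decomposition of the
graph.

Several ingredients come from earlier work. Copying the move made at a least
occurrence of a vertex is a classical method, which goes back to the signatures of
Emerson and Jutla~\cite{EJ}. The closest instance is due to Gr\"adel and
Walukiewicz~\cite[Theorem~3.2]{GW}, for games with priorities on vertices in which
one player wants each priority to occur finitely often. They use tuples of ordinal
ranks for that player, and tuples of ancestors, compared through an arbitrary
well-order, for the opponent. Our order is a relative of the latter comparison and
of the Kleene--Brouwer order~\cite[Section~2.G]{Kec}. Comparing two sets by an
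extremal element of their symmetric difference is also familiar from the strategy
improvement algorithm of V\"oge and Jurdzi\'nski~\cite{VJ}. Finally, the case
distinction that ends our proof is adapted from~\cite[Lemma~6]{COV}.

Section~\ref{sec:completeness} recalls the short completeness argument
of~\cite{COV}. The new proof of positionality is in
Section~\ref{sec:positionality}; it relies on no outside result other than the
axiom of choice.

\section{$\bpi{3}$-completeness of $\STI$}\label{sec:completeness}

The sets $\N$ and $\Z$ are discrete, and $\N^\omega$ and $\Z^\omega$ carry the
product topology. A set is $\bpi{3}$ if it is a countable intersection of
countable unions of closed sets. It is \emph{$\bpi{3}$-hard} if every $\bpi{3}$
subset of $\N^\omega$ is its preimage under some continuous map, and
\emph{$\bpi{3}$-complete} if it has both properties.

A word $w_0w_1\ldots$ belongs to $\STI$ exactly when
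\[
  \forall n\in\N\ \ \exists j\in\N\ \ \forall k\ge j,\qquad \sum_{i<k}w_i\ge n.
\]
The last inequality involves finitely many letters, so it defines a closed set.
Hence $\STI$ is $\bpi{3}$.

For hardness, we use the textbook fact that
$D=\{c_0c_1\ldots\in\N^\omega\mid c_k\to+\infty\}$ is
$\bpi{3}$-hard~\cite[Exercise~23.2]{Kec}.\footnote{Here is the standard proof. Let
$A=\bigcap_n\bigcup_m F_{n,m}$ with each $F_{n,m}\subseteq\N^\omega$ closed, and
let $x\in\N^\omega$. Let $m_n(k)$ be the least $m<k$ such that some word of
$F_{n,m}$ agrees with $x$ on the first $k$ letters, or $k$ if there is none. The
sequence $m_n$ is nondecreasing and, as the sets $F_{n,m}$ are closed, it is
eventually constant if and only if $x\in\bigcup_m F_{n,m}$. Let $c_k$ be the least
$n<k$ with $m_n(k+1)\ne m_n(k)$, or $k$ if there is none. Then
$x\mapsto c_0c_1\ldots$ is continuous, and $c_k\to+\infty$ if and only if every
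$m_n$ is eventually constant, that is, if and only if $x\in A$.}
The map sending $c_0c_1\ldots$ to its sequence of differences $w_i=c_{i+1}-c_i$ is
continuous, and $\sum_{i<k}w_i=c_k-c_0$. The preimage of $\STI$ under this map is
therefore $D$, so $\STI$ is $\bpi{3}$-hard.

\section{Positionality of $\STI$}\label{sec:positionality}

Fix a game graph. For each vertex $u$ of Eve's winning region, choose a strategy
$\sigma_u$ that wins from $u$.

\paragraph{Histories.}
A \emph{history} is a finite path that starts at a vertex $u$ of the winning
region and is consistent with $\sigma_u$. This includes the empty path at $u$;
empty paths at different vertices are different histories. Let $T$ be the set of
all histories. It is closed under taking prefixes, where a path counts as a prefix
of itself. If a history $h$ starts at $u$ and ends at a vertex of Eve, we write
$\sigma(h)$ for the edge $\sigma_u(h)$.

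Let $\wt(h)$ be the sum of the weights along $h$ and, for $n\in\N$, let
\[
  T_n=\{h\in T\mid \wt(h)\le n\}.
\]
That the strategies $\sigma_u$ are winning will be used only through the following
property:
\begin{equation}\label{eq:chain}
  \text{no $T_n$ contains an infinite sequence of histories, each a proper prefix
  of the next.}
\end{equation}
Indeed, the limit of such a sequence would be a play from some $u$, consistent
with $\sigma_u$, with infinitely many partial sums at most $n$.

\paragraph{Ordering the histories.}
Choose a well-order $\lhd$ on $T$ that lists $T_0$ first, then $T_1\setminus T_0$,
then $T_2\setminus T_1$, and so on, each part being well-ordered arbitrarily. For
distinct $g,h\in T$, let $\delta(g,h)$ be the $\lhd$-least history that is a
prefix of exactly one of $g$ and $h$, and set
\[
  g\prec h \iff \delta(g,h)\text{ is a prefix of }g.
\]
In other words, we identify a history with the indicator function of its set of
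prefixes, and compare these functions lexicographically along $\lhd$, with $1$
coming before $0$. In particular, $\prec$ is a strict total order on $T$.

\begin{example}
Suppose that $g$ and $h$ share only their empty prefix, and that the weights of
their successive prefixes are $0,5,1,3$ for $g$ and $0,2,3$ for $h$. Then
$\delta(g,h)$ is the prefix of $g$ of weight $1$, so $g\prec h$. Note also that
$\prec$ need not well-order the whole of $T$: by item~(a) below, the prefixes of a
play from $u$ consistent with $\sigma_u$ form an infinite descending sequence.
\end{example}

\begin{lemma}\label{lem:order}
The order $\prec$ has the following properties.
\begin{enumerate}
  \item[\textup{(a)}] If $h$ is a proper prefix of $g\in T$, then $g\prec h$.
  \item[\textup{(b)}] For every $n\in\N$, the set $T_n$ is well-ordered by $\prec$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Every prefix of $h$ is a prefix of $g$, so $\delta(g,h)$ is a prefix of $g$.

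(b) Suppose that $h_0\succ h_1\succ\cdots$ in $T_n$. Let
$x_i=\delta(h_i,h_{i+1})$, which is a prefix of $h_{i+1}$ and not of $h_i$. By~(a),
$h_{i+1}$ is not a prefix of $h_i$, so the minimality of $x_i$ gives
$x_i\unlhd h_{i+1}$. As $T_n$ is an initial segment for $\lhd$, we get $x_i\in T_n$.

Let $I$ be the set of indices $i$ such that $x_i\unlhd x_j$ for all $j\ge i$. This
set is infinite, because every tail of the sequence $(x_i)$ has a $\lhd$-least
term. For $i\in I$, the history $x_i$ is a prefix of $h_j$ for all $j>i$. Indeed,
it is a prefix of $h_{i+1}$, and any prefix lost in passing from $h_j$ to $h_{j+1}$
comes strictly after $x_j$ in $\lhd$, hence strictly after $x_i$.

Now take $i<j$ in $I$. Both $x_i$ and $x_j$ are prefixes of $h_{j+1}$, but only
$x_i$ is a prefix of $h_j$. So $x_i$ is a proper prefix of $x_j$, and the sequence
$(x_i)_{i\in I}$ contradicts~\eqref{eq:chain}.
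\end{proof}

\paragraph{Definition of the strategy.}
For $h\in T$, let $z(h)$ be the longest prefix of $h$ that lies in $T_0$; it exists
because the empty prefix has weight $0$. Either $h=z(h)$ or $\wt(h)>0$, so in both
cases
\begin{equation}\label{eq:floor}
  \wt(h)\ge\wt(z(h)).
\end{equation}
Define the \emph{key} of $h$ to be the triple
\[
  \big(z(h),\ \wt(h),\ h\big).
\]
Keys are compared lexicographically, using $\prec$ on the first and last
coordinates and the usual order of $\Z$ on the middle one.

Every nonempty set of histories has an element of least key. To find it, first
minimise $z(h)$, which is possible since $T_0$ is well-ordered. The weights of the
remaining histories are integers, bounded below by~\eqref{eq:floor}, so we can
minimise $\wt(h)$. The histories that still remain lie in a single $T_n$, so one of
them is $\prec$-least.

For each vertex $v$ at which some history ends, let $h(v)$ be the history of least
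key ending at $v$. This covers the whole winning region, thanks to the empty
histories. If such a vertex $v$ belongs to Eve, put
\[
  \tau(v)=\sigma(h(v)).
\]
At her other vertices, define $\tau$ arbitrarily. Then $\tau$ is a positional
strategy.

\begin{lemma}\label{lem:wins}
The strategy $\tau$ wins from every vertex of Eve's winning region.
\end{lemma}

\begin{proof}
Consider a play consistent with $\tau$ that starts in the winning region, with
vertices $v_0,v_1,\ldots$, edges $e_0,e_1,\ldots$, and weights $w_0,w_1,\ldots$.
Write $h_i=h(v_i)$ and $g_i=h_ie_i$. These are histories, by induction on $i$: if
$h_i$ is defined, then either $v_i$ belongs to Adam or $e_i=\sigma(h_i)$, so $g_i$
is a history ending at $v_{i+1}$, and $h_{i+1}$ is defined. By the choice of
$h_{i+1}$,
\begin{equation}\label{eq:key}
  \big(z(h_{i+1}),\ \wt(h_{i+1}),\ h_{i+1}\big)
  \ \le_{\mathrm{lex}}\
  \big(z(g_i),\ \wt(h_i)+w_i,\ g_i\big).
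\end{equation}
We read this inequality one coordinate at a time.

Since $z(h_i)$ is a prefix of $z(g_i)$, the first coordinate and
Lemma~\ref{lem:order}(a) give
\[
  z(h_{i+1})\preceq z(g_i)\preceq z(h_i).
\]
As $T_0$ is well-ordered, there are $i_0\in\N$ and $z^*\in T_0$ such that
$z(h_i)=z(g_i)=z^*$ for all $i\ge i_0$.

For $i\ge i_0$, the second coordinate then gives $\wt(h_{i+1})\le\wt(h_i)+w_i$.
Define integers $d_k$ by
\begin{equation}\label{eq:sum}
  \sum_{i<k}w_i=\wt(h_k)+d_k.
\end{equation}
We have $d_{i+1}-d_i=\wt(h_i)+w_i-\wt(h_{i+1})$, so $(d_k)$ is nondecreasing from
$i_0$ on. There are two cases.
\begin{itemize}
  \item The sequence $(d_k)$ tends to $+\infty$. By~\eqref{eq:floor},
  $\wt(h_k)\ge\wt(z^*)$ for $k\ge i_0$, so the sums~\eqref{eq:sum} tend to
  $+\infty$.

  \item The sequence $(d_k)$ is eventually constant. For all large $i$, the two
  sides of~\eqref{eq:key} then agree on their first two coordinates, so the third
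  coordinate and Lemma~\ref{lem:order}(a) give $h_{i+1}\preceq g_i\prec h_i$. By
  Lemma~\ref{lem:order}(b), a strictly descending sequence has only finitely many
  terms in each $T_n$. Thus $\wt(h_k)\to+\infty$, and again the
  sums~\eqref{eq:sum} tend to $+\infty$.\qedhere
\end{itemize}
\end{proof}

Since the game graph was arbitrary, Lemma~\ref{lem:wins} shows that $\STI$ is
positional. With Section~\ref{sec:completeness}, this proves
Theorem~\ref{thm:main}.

\end{document}
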